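# The ergodic behavior of the analogical neural network with heavy-tailed patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which real-valued patterns share the overlap fluctuations found by Barra, Genovese and Guerra for the Hopfield network with Gaussian patterns. We take the pattern entries i.i.d., symmetric and of unit variance, and work at load $\alpha>0$, without external fields, in the ergodic region $0<\beta<1/(1+\sqrt\alpha)$. The second moments of the rescaled overlaps converge in probability to their Gaussian-pattern values if and only if $t^{8/3}\,\mathbb P(|\xi|>t)\to0$.

If instead $\mathbb P(|\xi|>t)\sim c_0t^{-\gamma}$ with $2<\gamma<8/3$, the free energy keeps its ergodic value, but these moments grow like $N^{(8-3\gamma)/(4-\gamma)}$. A set of neurons with size of the same order is then almost frozen, up to a global flip, however high the temperature.

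## 1. Introduction

The Hopfield network [1] and the theory of Amit, Gutfreund and Sompolinsky (AGS) [2] were formulated for binary patterns. Barra and Guerra [3] introduced an analogical version, whose patterns are Gaussian. Barra, Genovese and Guerra [4] wrote it as a bipartite spin glass and computed, under a Gaussian ansatz, the fluctuations of its two overlaps. These diverge on the AGS line $\beta_c=1/(1+\sqrt\alpha)$.

Once real entries are allowed, nothing singles out the Gaussian law. Which analogical patterns have the fluctuations of [4], and what happens for the others?

For light tails the ergodic region is well understood, through Talagrand's work on binary patterns [5] and through [3, 6] for Gaussian ones. Free energy fluctuations have recently been studied for sub-Gaussian disorder [7] and, in related Gaussian models, up to criticality [8]. A formula for the free energy at all temperatures was announced for Gaussian patterns in [9] and proved for Gaussian and binary patterns in [10]. Heavy tails have been treated in spin glasses with independent couplings, see for instance [11, 12]. We know of no corresponding result for the overlaps of a Hebbian network.

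We answer the question for i.i.d. symmetric entries of unit variance, without external fields, at every $\alpha>0$ and $0<\beta<\beta_c$. The three formulas of [4] hold, as limits in probability, exactly when $\mathbb P(|\xi|>t)=o(t^{-8/3})$ (Theorem 2). Not even a third moment is needed.

For a tail $\mathbb P(|\xi|>t)\sim c_0t^{-\gamma}$ with $2<\gamma<8/3$, the free energy does not change. However, the root mean square overlaps have the exact order $N^{-(\gamma-2)/(4-\gamma)}$ instead of $N^{-1/2}$, and a core of order $N^{(8-3\gamma)/(4-\gamma)}$ neurons almost freezes (Theorems 1 and 3).

The exponents have a heuristic explanation. An entry of size $\sqrt{N\Lambda}$ drives the Gaussian variable of its pattern to values of order $\pm\sqrt\Lambda$. There are $n\approx N^2(N\Lambda)^{-\gamma/2}$ such variables, and the other neurons mediate couplings of order $\Lambda/\sqrt N$ between their signs. These signs form a Sherrington–Kirkpatrick (SK) model, which is cold when $n\Lambda^2\gg N$. For $\gamma<8/3$ this happens with $n\to\infty$.

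The mechanism recalls the infinite critical temperature predicted for spin glasses on scale-free graphs [13]. The index $8/3$ also occurs, in a different problem, for the smallest eigenvalue of covariance matrices [14].

Our proofs use a truncated second moment, as in [5], and turn it into a lower bound on the partition function by reverse hypercontractivity [15]. The limits come from a resolvent formula for the correlations, known for the SK model from [16, 17]. Freezing follows by comparing an integration by parts with a norm bound, in the spirit of [18], together with a planting argument as in [19].

Sec. 2 defines the model. Sec. 3 obtains the free energy and upper bounds on the overlaps. Sec. 4 identifies the critical tail, Sec. 5 exhibits the frozen core, and Sec. 6 lists open points.

## 2. Analogical neural network with general patterns

Let $\xi_i^\mu$, $i\le N$, $\mu\le k$, be independent copies of a symmetric variable $\xi$ with $\mathbb E\xi^2=1$, and let $k/N\to\alpha\in(0,\infty)$. Throughout, $0<\beta<\beta_c$. We put
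$$a=\frac1{1-\beta},\qquad \theta=\beta a,\qquad\text{so that}\quad \alpha\theta^2<1 .$$
Let $X$ be the $N\times k$ matrix with entries $x_{i\mu}=\sqrt{\beta/N}\,\xi_i^\mu$, and let $J=XX^{\mathsf T}$. With $\varphi$ the standard Gaussian measure, the partition function is
$$Z=\sum_{\sigma\in\{\pm1\}^N}e^{\sigma\cdot J\sigma/2}=\sum_\sigma\int e^{\sigma\cdot Xz}\prod_\mu d\varphi(z_\mu).$$
The diagonal of $J$, which we keep, does not affect the Boltzmann state $\omega$ of $(\sigma,z)$. We write $\Omega=\omega\times\omega$, and primes denote the second replica. The overlaps and their rescalings are
$$q=\sigma\cdot\sigma'/N,\qquad p=z\cdot z'/k,\qquad \hat q=\sqrt N\,q,\qquad \hat p=\sqrt k\,p .$$

Our objects are the three fluctuations of [4], taken before the average over the patterns:
$$A_N=\Omega(\hat q^2),\qquad D_N=\Omega(\hat q\hat p),\qquad G_N=\Omega(\hat p^2).$$
Let $\Gamma=\omega(\sigma\sigma^{\mathsf T})$. Given $\sigma$, the vector $z-X^{\mathsf T}\sigma$ is standard Gaussian. In terms of the Frobenius norm, therefore,
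$$A_N=\frac{\|\Gamma\|_F^2}{N},\quad D_N=\frac{\|\omega(\sigma z^{\mathsf T})\|_F^2}{\sqrt{Nk}}=\frac{\|\Gamma X\|_F^2}{\sqrt{Nk}},\quad G_N=\frac{\|\omega(zz^{\mathsf T})\|_F^2}{k}=\frac{\|I+X^{\mathsf T}\Gamma X\|_F^2}{k}.\tag{1}$$

Except in the necessity part of Theorem 2, we assume that for some $\gamma\in(2,8/3]$
$$\mathbb P(|\xi|>t)\le Ct^{-\gamma}\qquad(t>0).\tag{2}$$
The associated scales are
$$\Lambda=N^{\frac{\gamma-2}{4-\gamma}},\qquad n=N/\Lambda^2=N^{\frac{8-3\gamma}{4-\gamma}},\qquad\text{with}\quad (N\Lambda)^{2-\gamma/2}=N .$$
Constants $c,C>0$ may change from line to line, and $N$ is large. The symbols $O_P$ and $o_P$ refer to probability over the patterns.

**Light and heavy patterns.** Let $\mathcal M$ be the $\sigma$-field generated by the ordered lists of moduli of the columns of $X$. Given $\mathcal M$ the columns are independent. Each is obtained from its list by a uniform permutation and independent uniform signs.

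Fix $\delta=N^{-\kappa}$, where $\kappa>0$ is small in terms of $\gamma$, and put
$$m_\mu=\max_i|x_{i\mu}|,\qquad \beta_\mu=\sum_ix_{i\mu}^2\,1(|x_{i\mu}|\le\delta).$$
The column $\mu$ is *light* if $m_\mu\le\delta$, and *heavy* otherwise. By (2),
$$\mathbb P(m_\mu>t)\le CN^{1-\gamma/2}t^{-\gamma}.\tag{3}$$
By Bernstein's inequality and union bounds, there are constants $c,d$ for which the following event $\mathcal E\in\mathcal M$ has probability tending to one:

- $|\beta_\mu-\beta|\le N^{-c}$ and $m_\mu\le\sqrt N$ for every $\mu$;
- no column has more than $d$ entries above $\delta$ in modulus;
- at most $N^{1-c}$ columns are heavy.

We work on $\mathcal E$.

**Truncation.** The function $F_\mu(z)=\prod_i\cosh(x_{i\mu}z)$ is $\mathcal M$-measurable and is at most $\exp(dm_\mu|z|+\beta_\mu z^2/2)$. Adding the pattern $\mu$ to the network cannot decrease $Z$. Averaging over that column, we get for $f\ge0$
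$$\mathbb E_{\mathcal M}\,\omega(f(z_\mu))\le\int fF_\mu\,d\varphi,\qquad\text{hence}\qquad \mathbb E_{\mathcal M}\,\omega(e^{cz_\mu^2})\le Ce^{Cm_\mu^2}.$$
Put $\ell_\mu=\log N$ for light columns and $\ell_\mu=C_0m_\mu+\log N$ for heavy ones. For a large constant $C_0\geq1$,
$$\mathbb E_{\mathcal M}\,\omega(|z_\mu|>\ell_\mu\text{ for some }\mu)\le e^{-c\log^2N}.\tag{4}$$

Let $\nu_\mu$ be the symmetric probability measure proportional to $1(|z|\le\ell_\mu)F_\mu\,d\varphi$. Let $\nu=\prod_\mu\nu_\mu$, and let $\pi$ be the product of $\nu$ with the uniform law of $\sigma$. We have $e^{\sigma\cdot Xz}=W\prod_\mu F_\mu(z_\mu)$, where
$$W=\prod_{i,\mu}\big(1+\sigma_i\tanh(x_{i\mu}z_\mu)\big),\qquad \mathbb E_{\mathcal M}W=1 .$$
For a small $\eta>0$, fixed below, define
$$T=\Big\{\sum_{\mu\text{ light}}z_\mu^2\le(a+\eta)k\Big\},\qquad L=\pi(1_TW),\qquad \bar\omega(f)=\frac{\pi(1_TWf)}L .$$
Thus $\bar\omega$ is $\omega$ conditioned on $T$ and on the cutoffs $|z_\mu|\le\ell_\mu$. We write $\bar\Omega=\bar\omega\times\bar\omega$.

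For light $\mu$, the function $F_\mu(z)e^{-\beta_\mu z^2/2}$ decreases in $|z|$ and equals $1+O(\delta^2\log^4N)$ within the cutoff. So $|z_\mu|$ is stochastically dominated under $\nu_\mu$ by the modulus of a centered Gaussian of variance $1/(1-\beta_\mu)$. Moreover
$$\nu_\mu(z^2)=a+O(N^{-c})\quad(\mu\text{ light}),\qquad \nu(T^c)\le e^{-cN}.\tag{5}$$

## 3. Free energy and bounds on the order parameters

In this section we bound the second moment of $L$ from above and $L$ itself from below. The two bounds together control the overlaps.

Call an entry *strong* if $|x_{i\mu}|\ell_\mu>1/2$, and *weak* otherwise. Light columns contain only weak entries. For $\rho\in(1/2,1)$, let $W_\rho>0$ be obtained from $W$ by dividing the hyperbolic tangent of every weak entry by $\rho$.

Given $\epsilon_0>0$, choose a set $\mathcal U$ of heavy columns that minimizes $U=\sum_{\mu\in\mathcal U}\ell_\mu^2$ under the constraint
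$$\sum_{\mu\text{ heavy},\ \mu\notin\mathcal U}\ell_\mu^4\le\epsilon_0N,$$
and put $n_*=1+U^2/N$. Then
$$n_*=O_P(n).\tag{6}$$
To see this, try the set of columns with $m_\mu^2>\epsilon\Lambda$. By (3), the sum of $\ell_\mu^2$ over it has mean at most $C_\epsilon N/\Lambda$. The sum of $\ell_\mu^4$ over the other heavy columns has mean at most $C\epsilon^{2-\gamma/2}N+o(N)$. Markov's inequality, with $\epsilon$ small, gives (6).

**Proposition 1.** *There are $\eta,\lambda,\epsilon_0>0$ and $\rho\in(1/2,1)$ with the following property. Let $\Sigma=\sum_\mu f_\mu(z_\mu,z'_\mu)$, where the $f_\mu$ are $\mathcal M$-measurable, odd in $z'_\mu$, and bounded by $|z_\mu z_\mu'|$ within the cutoffs. Then on $\mathcal E$, for $\tilde W=W$ and for $\tilde W=W_\rho$,*
$$\mathbb E_{\mathcal M}\,\pi^{\otimes2}\Big(1_{T\times T}\,\tilde W\tilde W'\,e^{\lambda\hat q^2+\lambda\Sigma^2/N}\Big)\le e^{Cn_*}.$$

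*Proof.* Let $\tau_i=\sigma_i\sigma_i'$. Averaging over the signs of a column gives $\prod_j(1+\tau_{i_j}b_j)$. Here $(i_j)$ is a uniform permutation, and $b_j$ is the product of the two (possibly rescaled) hyperbolic tangents of the $j$-th modulus. The $b_j$ lie in $[-1,1]$ and all have the sign of $z_\mu z'_\mu$.

The coordinates of a uniformly permuted vector are negatively associated [20]. In particular, for nonnegative functions of distinct coordinates that are all monotone in the same direction, the mean of the product is at most the product of the means. So the column contributes at most $\prod_j(1+qb_j)\le e^{qS_\mu}$, where $S_\mu=\sum_jb_j$. Therefore
$$\mathbb E_{\mathcal M}\tilde W\tilde W'\le e^{qS},\qquad S=\sum_\mu S_\mu.\tag{7}$$
Each $S_\mu$ is odd in $z'_\mu$. It is bounded by $\rho^{-2}\beta_\mu|z_\mu z'_\mu|$ for light $\mu$ and by $C\ell_\mu^2$ for heavy $\mu$.

Linearize $e^{\lambda\hat q^2}$ by a Gaussian integral and use $\cosh t\le e^{t^2/2}$. This shows that the average of $e^{qS+\lambda\hat q^2}$ over $\tau$ is at most
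$$(1-2\lambda)^{-1/2}\exp\frac{S^2}{2(1-2\lambda)N}.$$
Split $S=S^l+S^h$ and $\Sigma=\Sigma^l+\Sigma^h$ into light and heavy parts, and use
$$S^2\le(1+\eta)(S^l)^2+(1+\eta^{-1})(S^h)^2,\qquad \Sigma^2\le2(\Sigma^l)^2+2(\Sigma^h)^2 .$$
The integral over $z,z'$ now factorizes. Recall that a centered sub-Gaussian variable $Y$ with variance proxy $v$ satisfies $\mathbb Ee^{tY^2/2}\le(1-tv)^{-1/2}$ for $0\le t<1/v$.

Fix $z\in T$. By oddness and the stochastic domination of Sec. 2, $S^l$ is sub-Gaussian in $z'$ with proxy $(1+o(1))\rho^{-4}\beta^2a(a+\eta)k$. Likewise $\Sigma^l$ has proxy $Ck$. Since $\alpha\beta^2a^2<1$, Hölder's inequality with exponents $1+\eta$ and $1+\eta^{-1}$ bounds the light factor by a constant. Here we first take $\eta$ and $1-\rho$ small, and then $\lambda$.

For the heavy factor, condition on $z$ and on the moduli of $z'$. Each of $S^h$ and $\Sigma^h$ is then a term bounded by $CU$ plus a sum of independent signs with proxy $C\epsilon_0N$. For small $\epsilon_0$ this factor is at most $Ce^{CU^2/N}$. $\square$

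A second moment bound alone gives a lower bound on $L$ only with probability $e^{-Cn_*}$, and we need more. Let $\mathcal S$ be the set of strong entries lying in columns with at least two strong entries. For $e=(i,\mu)$ put $y_e=|x_{i\mu}|\ell_\mu$, and let $H=\sum_{e\in\mathcal S}\sqrt{y_e}$. This quantity is $\mathcal M$-measurable.

**Proposition 2.** *On $\mathcal E$, for $u\ge1$,*
$$\mathbb P_{\mathcal M}\big(\log L\le-C(n_*+u)\big)\le e^{-u}+\frac{H^2}{Nu}.\tag{8}$$
*Moreover, under (2), $\log L=O_P(n)$.*

*Proof.* Let $\mathbb E_w$ be the average over the signs of the weak entries. Let $\mathsf T_\rho$ be the noise operator on these signs, which multiplies each of them by $\rho$ in a multilinear expansion. With $L_\rho=\pi(1_TW_\rho)$ we have $L=\mathsf T_\rho L_\rho$.

Borell's reverse hypercontractive inequality [15] states that $\|\mathsf T_\rho f\|_{r'}\ge\|f\|_r$ for positive $f$ on a discrete cube, whenever $r'\le r<1$ and $\rho^2\le(1-r)/(1-r')$. Take $r=-r'=(1-\rho^2)/(1+\rho^2)$, and then apply Hölder's inequality:
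$$\mathbb E_wL^{-r}\le\big(\mathbb E_wL_\rho^r\big)^{-1}\le\frac{(\mathbb E_wL_\rho^2)^{1-r}}{L_s^{2-r}},\qquad L_s:=\mathbb E_wL_\rho .$$
By Proposition 1 and Jensen's inequality,
$$\mathbb E_{\mathcal M}\big[L^{-r}L_s^{2-r}\big]\le e^{Cn_*}.\tag{9}$$

We have $L_s=\nu(T)\,\pi(W_s)$, where $W_s$ is the product over the strong entries. A column with a single strong entry integrates to one, by the symmetry of $\nu_\mu$. After these integrations, the average over $\sigma_i$ gives
$$\frac{\cosh\sum_e v_e}{\prod_e\cosh v_e},\qquad |v_e|\le y_e,$$
where $e$ runs over the entries of $\mathcal S$ in row $i$. If $e^*$ maximizes $y_e$ among them, this ratio is at least $\exp(-2\sum_{e\ne e^*}y_e)$.

Hence $\pi(W_s)\ge e^{-Y}$, where $Y$ is the sum of $\sqrt{y_ey_{e'}}$ over ordered pairs of distinct entries of $\mathcal S$ in a common row. Two entries from different columns share a row with conditional probability $1/N$, so $\mathbb E_{\mathcal M}Y\le H^2/N$. Markov's inequality, applied to $Y$ and to (9), proves (8).

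It remains to estimate $H$. Consider an entry of modulus $m\in(\delta,\sqrt N]$, and put $\ell=C_0m+\log N$ and $v=N^{1-\gamma/2}\ell^\gamma$. Suppose it is the largest of its column. Its own term in $H$ is at most $\ell$, and is present only if another entry of the column exceeds $1/(2\ell)$. By (2), that event has probability at most $C\min(1,v)$, and the terms of the other entries have total mean at most $Cv$. Now
$$v+\ell\min(1,v)\le v+\ell v^{1-1/\gamma}\le2\ell^\gamma N^{-(\gamma-2)(\gamma-1)/(2\gamma)} .$$
Summing over the $Nk$ possible positions of the largest entry, and using (2) again,
$$\mathbb E[H1_{\mathcal E}]\le C\,N^{1-(\gamma-2)\frac{2\gamma-1}{2\gamma}+\kappa\gamma}\log^\gamma N .$$
Since $\frac{2\gamma-1}{2\gamma}>\frac34\ge\frac1{4-\gamma}$, this is $o(N/\Lambda)$ for small $\kappa$. Thus $H^2/N=o_P(n)$. The last assertion follows from (6), (8) and $\mathbb E_{\mathcal M}L\le1$. $\square$

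Proposition 1 and (8) use only the properties listed in $\mathcal E$ and the conditional law of the columns. We shall also apply them to the network of the light patterns, and to that network with one neuron removed.

We can now remove the truncation. By (5), $\mathbb E_{\mathcal M}\pi(1_{T^c}W)\le e^{-cN}$, while $n=o(N)$. With (4), the configurations excluded by $\bar\omega$ have $\omega$-probability at most $e^{-c\log^2N}$, with probability tending to one. On $\mathcal E$ we have $\omega(|z|^4)\le N^C$. So the Cauchy–Schwarz inequality gives, for $\mathbf u=(\sigma,z)$,
$$\|\omega(\mathbf u\mathbf u^{\mathsf T})-\bar\omega(\mathbf u\mathbf u^{\mathsf T})\|_F=o_P(1).\tag{10}$$

Take $\Sigma=z\cdot z'$. Jensen's inequality and the two propositions give
$$\lambda\,\bar\Omega(\hat q^2+\Sigma^2/N)\le\log\pi^{\otimes2}\big(1_{T\times T}WW'e^{\lambda\hat q^2+\lambda\Sigma^2/N}\big)-2\log L=O_P(n).$$
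By (1) and (10) this bounds $A_N$ and $G_N$, and $0\le D_N\le\sqrt{A_NG_N}$.

Finally,
$$Z=(1+o_P(1))\,2^NL\prod_\mu\int_{|z|\le\ell_\mu}F_\mu\,d\varphi .$$
The light factors are uniformly $\sqrt a+o(1)$. A heavy factor lies between $1/2$ and $Ce^{Cm_\mu^2}$, and $\sum_{\text{heavy}}(1+m_\mu^2)=o_P(N)$ by (3). We have proved the following.

**Theorem 1.** *Let $\xi$ be symmetric, of unit variance, and satisfy (2) with $2<\gamma\le8/3$. For $\alpha>0$ and $0<\beta<\beta_c$,*
$$\frac1N\log Z\to\log2-\frac\alpha2\log(1-\beta)\quad\text{in probability},$$
*and $A_N$, $D_N$, $G_N$ are $O_P\big(N^{(8-3\gamma)/(4-\gamma)}\big)$.*

## 4. Fluctuations of the order parameters and critical tail

We now assume
$$t^{8/3}\,\mathbb P(|\xi|>t)\to0\qquad(t\to\infty).\tag{11}$$
Then (2) holds with $\gamma=8/3$, and $n=1$. We first delete the heavy patterns, then solve the remaining network by a cavity argument, and finally show that (11) is necessary.

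**Deleting the heavy patterns.** For each $\epsilon>0$, (11) gives $\max_\mu m_\mu\le\epsilon N^{1/4}$ with probability tending to one. By (3),
$$\mathbb E\sum_\mu m_\mu^4\,1(m_\mu\le\epsilon N^{1/4})\le C\epsilon^{4/3}N .$$
Hence $V:=\sum_{\text{heavy}}\ell_\mu^4=o_P(N)$. We may assume that $V/N$ is below any fixed constant, so that $n_*=1$.

Let a superscript $0$ refer to the network of the light patterns. Write $W=W^0W^h$ and $\Theta(\sigma)=\nu(W^h)$. Then $\mathbb E_{\mathcal M}\Theta=1$. The argument for (7), followed by an average over the signs of $z'$, gives
$$\mathbb E_{\mathcal M}\Theta\Theta'-1\le e^{CVq^2}-1\le C\frac VN\,e^{\lambda\hat q^2/2}.$$

Let $\Phi$ be either $1$ or $\mathbf u^0(\mathbf u^0)^{\mathsf T}/\sqrt N$. The inner product $\langle\Phi,\Phi'\rangle$ is either $1$ or $(\mathbf u^0\cdot\mathbf u^{0\prime})^2/N$, so it is nonnegative. Therefore
$$\begin{aligned}\mathbb E_{\mathcal M}\big\|\pi(1_TW\Phi)-\pi(1_TW^0\Phi)\big\|_F^2&=\pi^{\otimes2}\Big(1_{T\times T}\langle\Phi,\Phi'\rangle\,\mathbb E_{\mathcal M}[W^0W^{0\prime}]\,(\mathbb E_{\mathcal M}\Theta\Theta'-1)\Big)\\&\le CV/N,\end{aligned}$$
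by Proposition 1 for the light network. The same proposition gives $\|\pi(1_TW^0\Phi)\|_F=O_P(1)$, and $1/L$, $1/L^0$ are $O_P(1)$ by Proposition 2. It follows that $\|\bar\omega(\Phi)-\bar\omega^0(\Phi)\|_F=o_P(1)$.

There remains the heavy part $\hat p^h=k^{-1/2}\sum_{\text{heavy}}z_\mu z'_\mu$ of $\hat p$. The factorization in the proof of Proposition 1, with Cauchy–Schwarz in the heavy factor, gives
$$\mathbb E_{\mathcal M}\big[L^2\,\bar\Omega((\hat p^h)^2)\big]\le C\,\nu^{\otimes2}\big((\hat p^h)^4\big)^{1/2}\le CV/N .$$
By (1) and (10), $A_N$, $D_N$, $G_N$ differ by $o_P(1)$ from their values in the light network.

**The light network.** Condition on the set of light columns and drop the superscript. The entries of $X$ are now i.i.d. and symmetric, with
$$|x|\le\delta,\qquad N\,\mathbb Ex^2=\beta+O(N^{-c}),\qquad k/N\to\alpha .$$
Put $s=\theta k/N$.

**Proposition 3.** *In the light network, $\mathbb E\|(1+s-J)\Gamma-I\|_F^2=o(N)$.*

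*Proof.* Call a quantity *negligible* if it is $O(N^{-j})$ for every $j$. Here $\mathcal E$ fails with negligible probability, $n_*=1$ and $H=0$. By (8), $L\ge\exp(-C\log^{3/2}N)$ outside an event of negligible probability.

For a small $c>0$, let
$$\mathcal Z=\Big\{\max_\mu|z_\mu|\le\log N,\quad\big||z|^2-ak\big|\le N^{1-c}\Big\}.$$
By (4), (5) and Hoeffding's inequality under $\nu$, the quantity $\mathbb E\,\omega(\mathcal Z^c)$ is negligible. Next, fix odd integers $j,l\geq1$ and apply Proposition 1 with $f_\mu=z_\mu^j(z'_\mu)^l/(\log N)^{j+l-2}$. It shows that the bounds
$$|\hat q|\le\log N,\qquad\Big|\sum_\mu z_\mu^j(z'_\mu)^l\Big|\le\sqrt N(\log N)^{j+l-1}\tag{12}$$
fail with negligible $\mathbb E\Omega$-probability. The same holds for the state $\omega_-$ of the network with neuron $i$ removed.

Let $h=\sum_\mu x_{i\mu}z_\mu$. Since $(J\Gamma)_{ij}=\omega(h\sigma_j)$, the entries in row $i$ of our matrix are
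$$\omega\big(((1+s)\sigma_i-h)\sigma_j\big)\quad(j\ne i),\qquad\omega(s-h\sigma_i)\quad(j=i).$$
As $\omega(h^2)\le N^C$, we may insert $1_{\mathcal Z}$ at a negligible cost. Summing over $\sigma_i$, the entries become
$$\frac{\omega_-(1_{\mathcal Z}\psi(h)\sigma_j)}{\omega_-(\cosh h)}\qquad\text{and}\qquad\frac{\omega_-(1_{\mathcal Z}\chi(h))}{\omega_-(\cosh h)},$$
where
$$\psi(h)=(1+s-\partial_t)\sinh(th)\big|_{t=1},\qquad\chi(h)=(s-\partial_t)\cosh(th)\big|_{t=1}.$$
The denominator is at least one, and $\omega_-$ is independent of row $i$. With $\mathbb E_i$ the average over that row, the expected sum of squares of these entries is at most
$$\mathbb E\,\Omega_-\Big(1_{\mathcal Z\times\mathcal Z}\big[(\sigma\cdot\sigma')\,\mathbb E_i\psi(h)\psi(h')+\mathbb E_i\chi(h)\chi(h')\big]\Big).\tag{13}$$

For complex $|v|\le1/\delta$ we have $|\mathbb Ee^{vx}-1|\le C\delta^{-2}/N=o(1)$. Cauchy's estimates then give
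$$\log\mathbb Ee^{vx}=\sum_{j\ge1}e_jv^{2j},\qquad e_1=\tfrac12\mathbb Ex^2,\qquad|e_j|\le C\delta^{2j-2}/N .$$
For complex $|t|,|t'|\le2$, sum this expansion over $v=tz_\mu+t'z'_\mu$. We obtain $\mathbb E_ie^{th+t'h'}=e^{\Psi_++\Psi_-}$, where $\Psi_+$ is even and $\Psi_-$ is odd in $t'$. On $\mathcal Z\times\mathcal Z$ both are bounded, and
$$\Psi_+=\tfrac s2(t^2+t'^2)+O(N^{-c}).$$

The terms with $j>j_0$ total $O(1/N)$, for a suitable fixed $j_0$. For the finitely many other terms we use (12), which gives
$$\Psi_-=\zeta tt'+O(N^{-1/2-c}),\qquad \zeta=(\mathbb Ex^2)\,z\cdot z'=O(N^{-1/2}\log N).$$
On that event, therefore,
$$\begin{aligned}\mathbb E_i\sinh(th)\sinh(t'h')&=e^{\Psi_+}\sinh\Psi_-=\zeta\,te^{st^2/2}\,t'e^{st'^2/2}+O(N^{-1/2-c}),\\ \mathbb E_i\cosh(th)\cosh(t'h')&=e^{\Psi_+}\cosh\Psi_-=e^{st^2/2}e^{st'^2/2}+O(N^{-c}).\end{aligned}$$

At $t=1$, the operator $1+s-\partial_t$ annihilates $te^{st^2/2}$, and $s-\partial_t$ annihilates $e^{st^2/2}$. The errors are analytic, so their derivatives obey the same bounds. Thus the bracket in (13) is $O(N^{-c}\log N)$ where (12) holds, and $O(N)$ on the rest of $\mathcal Z\times\mathcal Z$. So (13) tends to zero, and we conclude by summing over $i$. $\square$

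The entries of the light network satisfy Lindeberg's condition. Hence the spectral distribution of $J$ converges to a Marchenko–Pastur law [21, Theorem 3.10], with upper edge $\beta(1+\sqrt\alpha)^2$. Above the edge, its Stieltjes transform $g(w)$ is the solution in $(0,\beta_c/\beta)$ of
$$w=\frac1g+\frac{\alpha\beta}{1-\beta g}.\tag{14}$$

For fixed moduli and independent signs, [22, Theorem 3.1 and Corollary 3.2] gives, for each small $\epsilon>0$,
$$\mathbb E\|X\|\le(1+\epsilon)\Big(\max_i|x_{i\cdot}|+\max_\mu|x_{\cdot\mu}|\Big)+C_\epsilon\delta\sqrt{\log N},$$
where $|x_{i\cdot}|$ and $|x_{\cdot\mu}|$ are the Euclidean norms of the rows and columns. By Bernstein's inequality the two maxima tend to $\sqrt{\alpha\beta}$ and $\sqrt\beta$. The Marchenko–Pastur law gives the matching lower bound in probability, so $\|J\|$ converges in probability to the edge.

By (14), the point $w=1+\alpha\theta$ lies above the edge, and there $g=1$ and $-g'=A:=1/(1-\alpha\theta^2)$. Thus $R=(1+s-J)^{-1}$ has bounded norm with probability tending to one. Proposition 3 now yields
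$$\|\Gamma-R\|_F^2=o_P(N).$$

We have $N^{-1}\operatorname{tr}R\to1$ and $N^{-1}\operatorname{tr}R^2\to A$. Using $JR=(1+s)R-I$ and $1+\theta=a$, we also get
$$\tfrac1N\operatorname{tr}JR\to\alpha\theta,\qquad\tfrac1N\operatorname{tr}JR^2\to\alpha\theta aA,\qquad\tfrac1N\operatorname{tr}J^2R^2\to(1+\alpha\theta)\alpha\theta aA-\alpha\theta .$$
Substitution in (1) gives
$$A_N\to A,\qquad D_N\to\sqrt\alpha\,\theta aA,\qquad G_N\to1+\theta+(1+\alpha\theta)\theta aA=a^2A .$$

**Necessity.** Return to the original network, with any symmetric $\xi$ of unit variance. As a function of a single entry $x=x_{i\mu}$, $\log Z$ equals $x^2/2$ plus a convex function, and its derivative is $\omega(\sigma_iz_\mu)$. The derivatives at $|x|$ and $-|x|$ therefore differ by at least $2|x|$. For at least one of the two signs of $x$, we get $|\omega(\sigma_iz_\mu)|\ge|x|$, and then
$$G_N\ge\omega(z_\mu^2)^2/k\ge x^4/k.\tag{15}$$

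Suppose that $t_j^{8/3}\mathbb P(|\xi|>t_j)\ge c$ along a sequence $t_j\to\infty$. Fix $K$ and take $N=\lfloor(\sqrt\beta\,t_j/K)^{4/3}\rfloor$. Then $Nk\,\mathbb P(|\xi|>t_j)$ stays bounded away from zero, and so does the probability that some entry has $|x|\ge KN^{1/4}$. Apply (15) to an entry of largest modulus, whose sign is uniform given everything else. With probability bounded away from zero, $G_N\ge K^4N/k$. As $K$ is arbitrary, $G_N$ cannot converge in probability to a constant.

This completes the proof of the next result.

**Theorem 2.** *Let $\xi$ be symmetric and of unit variance, and let $\alpha>0$ and $0<\beta<\beta_c$. The three limits*
$$A_N\to\frac{(1-\beta)^2}{(1-\beta)^2-\alpha\beta^2},\qquad D_N\to\frac{\beta\sqrt\alpha}{(1-\beta)^2-\alpha\beta^2},\qquad G_N\to\frac1{(1-\beta)^2-\alpha\beta^2}$$
*hold together in probability if and only if $t^{8/3}\,\mathbb P(|\xi|>t)\to0$.*

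**Remark 1.** These are the values found in [4] for the averages over Gaussian patterns. Convergence in probability cannot in general be replaced by convergence of the averages. Indeed (15) shows that $\mathbb EG_N=\infty$ whenever $\mathbb E\xi^4=\infty$.

## 5. Freezing inside the ergodic region

We now assume
$$t^\gamma\,\mathbb P(|\xi|>t)\to c_0\in(0,\infty),\qquad2<\gamma<8/3,\tag{16}$$
so that $n\to\infty$. For $K\ge1$ let $I_K=[KN^{1/(4-\gamma)},\,2KN^{1/(4-\gamma)}]$, and define
$$\mathcal C_K=\{i:\ |\xi_i^\mu|\in I_K\text{ for some }\mu\},\qquad\mathcal G=\{\mu:\ \max_i|\xi_i^\mu|\in I_K\}.$$
In this section $c$ and $C$ do not depend on $K$, while the $o_P$ and $O_P$ terms may.

Let $n_K=|\mathcal G|$. For $\mu\in\mathcal G$, let $i(\mu)$ be the first row in which the maximum is attained. By Chebyshev's inequality,
$$n_K=(1+o_P(1))\,\alpha c_0(1-2^{-\gamma})K^{-\gamma}n,\tag{17}$$
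and the number of entries with modulus in $I_K$ has the same asymptotics. Such an entry shares its row or column with another one above $KN^{1/(4-\gamma)}$ with probability tending to zero. So, after discarding $o_P(n)$ elements on each side, $\mu\mapsto i(\mu)$ is a bijection from $\mathcal G$ to $\mathcal C_K$.

Put $m=K\sqrt{\beta\Lambda}$. For $\mu\in\mathcal G$ we have $m\le m_\mu\le2m$ and $\ell_\mu\le Cm$. Also $m\to\infty$ and $m=o(N^{1/4})$.

Choose $M$ with $\mathbb E\xi^21(|\xi|\le M)\ge1/2$. Let $B$ be the $N\times n_K$ matrix with entries $B_{i\mu}=x_{i\mu}1(|\xi_i^\mu|\le M)$, $\mu\in\mathcal G$. Write $B^{\mathsf T}B=\Delta+\Xi$, where $\Delta$ is the diagonal part. Apply Hoeffding's inequality and a union bound over all pairs of columns of $X$. With probability tending to one,
$$c\le\Delta_{\mu\mu}\le C,\qquad\sum_iB_{i\mu}^2B_{i\nu}^2\ge c/N\quad(\mu\ne\nu).\tag{18}$$

We condition on all the moduli $|x_{i\mu}|$ and write $\mathbb E_\pm$ for the average over the signs. For a unit vector $v$, the form $v\cdot\Xi v$ is a sum over rows of independent centered sub-exponential variables of scale $C/N$. Bernstein's inequality on a $1/4$-net of the sphere gives
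$$\mathbb E_\pm\|\Xi\|\le C\sqrt{n_K/N}.\tag{19}$$

**Typical configurations.** Let $\hat\sigma_\mu=\operatorname{sgn}(x_{i(\mu)\mu})\,\sigma_{i(\mu)}$. In a given configuration, call $\mu\in\mathcal G$ *irregular* if $\hat\sigma_\mu z_\mu<m/2$. We claim that
$$\bar\omega(\#\{\text{irregular }\mu\})=o_P(n_K),\qquad\bar\omega\big(|B^{\mathsf T}\sigma-\Delta z_{\mathcal G}|^2\big)=o_P(n_Km^2).\tag{20}$$

To prove this, consider the planted law $\mathbb Q(f)=\mathbb E_\pm\pi(Wf)$ of configuration and signs. Under $\mathbb Q$ the columns are independent given $\sigma$. Given $(\sigma,z)$, the variables $\sigma_i\operatorname{sgn}x_{i\mu}$ are independent with means $\tanh(|x_{i\mu}|z_\mu)$. If $\mathbb Q(e^f)\le C^{n_K}$, then Jensen's inequality and Proposition 2 give
$$\bar\omega(f)\le\log\pi(We^f)-\log L=O_P(n).\tag{21}$$

Under $\mathbb Q$, the variable $y=\hat\sigma_\mu z_\mu$ has density proportional to $e^{m_\mu y-y^2/2}\tilde F(y)$ on $|y|\le\ell_\mu$, where $\tilde F$ is even and nondecreasing in $|y|$. Comparison with the interval $[m_\mu-1,m_\mu]$ gives $\mathbb Q(|y|\le m_\mu/2)\le Cm_\mu e^{-m_\mu^2/8}$. Comparison of $y$ with $-y$ gives $\mathbb Q(y<-m_\mu/2)\le e^{-m_\mu^2}$. So (21) applies to $f=cm^2\,\#\{\text{irregular }\mu\}$.

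Next, given $(\sigma,z)$, each coordinate of $B^{\mathsf T}\sigma-\Delta z_{\mathcal G}$ has mean $O(m^3/N)=o(1)$ and bounded variance proxy. So (21) also applies to $f=c|B^{\mathsf T}\sigma-\Delta z_{\mathcal G}|^2$. Since $m\to\infty$, (20) follows.

**The interaction inside the core.** We compute
$$\mathbb E_\pm\bar\omega(z_{\mathcal G}\cdot\Xi z_{\mathcal G})=\sum_i\sum_{\mu\ne\nu}\mathbb E_\pm\big[B_{i\mu}B_{i\nu}\,\bar\omega(z_\mu z_\nu)\big]$$
by an approximate integration by parts.

Regard $f=\bar\omega(z_\mu z_\nu)$ as a function of the entries $x_{i\mu}$ and $x_{i\nu}$, with the truncation held fixed. Its derivatives are joint cumulants, and those of third order are $O(m^5)$. The average of $B_{i\mu}B_{i\nu}f$ over the two signs equals $B_{i\mu}^2B_{i\nu}^2$ times the mean of the mixed derivative over a rectangle with sides $O(N^{-1/2})$. Hence
$$\mathbb E_\pm[B_{i\mu}B_{i\nu}f]=B_{i\mu}^2B_{i\nu}^2\Big(\mathbb E_\pm\,\partial_{i\mu}\partial_{i\nu}f+O(m^5/\sqrt N)\Big).$$

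The mixed derivative is the third cumulant of $z_\mu z_\nu$, $\sigma_iz_\mu$ and $\sigma_iz_\nu$. Because $\sigma_i^2=1$,
$$\partial_{i\mu}\partial_{i\nu}f=\operatorname{Var}_{\bar\omega}(z_\mu z_\nu)+O\big(m^3|\bar\omega(\sigma_iz_\mu)|+m^3|\bar\omega(\sigma_iz_\nu)|\big).$$
Furthermore,
$$\frac1N\sum_i|\bar\omega(\sigma_iz_\mu)|\le\bar\Omega(qz_\mu z'_\mu)^{1/2}\le Cm\,\bar\Omega(|q|)^{1/2},$$
and $\mathbb E_\pm\bar\Omega(|q|)^{1/2}=o_P(1)$ by Sec. 3 and bounded convergence. Using (18) and $B_{i\mu}^2\le C/N$, we obtain
$$\mathbb E_\pm\bar\omega(z_{\mathcal G}\cdot\Xi z_{\mathcal G})\ge\frac cN\sum_{\mu\ne\nu}\mathbb E_\pm\operatorname{Var}_{\bar\omega}(z_\mu z_\nu)-o_P(n_K^2m^4/N).$$

By (19), the left side is at most $C\sqrt{n_K/N}\,n_Km^2$. Define
$$\mathcal V=\frac1{n_K^2m^4}\sum_{\mu,\nu\in\mathcal G}\operatorname{Var}_{\bar\omega}(z_\mu z_\nu).$$
Its diagonal terms total $O(1/n_K)$. Therefore, by (17),
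$$\mathbb E_\pm\mathcal V\le C\frac{\sqrt{N/n_K}}{m^2}+o_P(1)\le CK^{\gamma/2-2}+o_P(1).\tag{22}$$
By Markov's inequality, taking $K$ large makes $\mathcal V$ as small as we wish, with limiting probability as close to one as we wish.

**Consequences.** Suppose that $\mu$ and $\nu$ are regular in both replicas and that $\hat\sigma_\mu\hat\sigma_\nu\ne\hat\sigma'_\mu\hat\sigma'_\nu$. Then $|z_\mu z_\nu-z'_\mu z'_\nu|\ge m^2/2$. Since $1-\bar\omega(\hat\sigma_\mu\hat\sigma_\nu)^2=2\bar\Omega(\hat\sigma_\mu\hat\sigma_\nu\ne\hat\sigma'_\mu\hat\sigma'_\nu)$, the first part of (20) gives
$$\frac1{n_K^2}\sum_{\mu,\nu\in\mathcal G}\big(1-\bar\omega(\sigma_{i(\mu)}\sigma_{i(\nu)})^2\big)\le C\mathcal V+o_P(1).\tag{23}$$

Let $P=\bar\omega(z_{\mathcal G}z_{\mathcal G}^{\mathsf T})$. The first part of (20) also gives
$$\|P\|_F^2=\bar\omega(|z_{\mathcal G}|^4)-n_K^2m^4\,\mathcal V\ge n_K^2m^4\big(\tfrac1{16}-\mathcal V-o_P(1)\big).$$
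By the second part of (20) and $|z_{\mathcal G}|^2\le Cn_Km^2$, up to errors $o_P(n_Km^2)$ in Frobenius norm,
$$B^{\mathsf T}\bar\omega(\sigma z_{\mathcal G}^{\mathsf T})=\Delta P,\qquad B^{\mathsf T}\bar\omega(\sigma\sigma^{\mathsf T})B=\Delta P\Delta .$$
By (18) and (19), $\|B\|\le C$ with probability tending to one.

On $\{\mathcal V\le1/32\}$, then, outside an event of vanishing probability, the three matrices $\bar\omega(zz^{\mathsf T})$, $\bar\omega(\sigma z^{\mathsf T})$ and $\bar\omega(\sigma\sigma^{\mathsf T})$ all have Frobenius norm at least $cn_Km^2$. By (17), $(n_Km^2)^2/N\ge cK^{4-2\gamma}n$. Combining this with (1), (10), (22), (23) and Theorem 1, we arrive at the last result.

**Theorem 3.** *Let $\xi$ be symmetric, of unit variance, and satisfy (16). Let $\alpha>0$, $0<\beta<\beta_c$ and $n=N^{(8-3\gamma)/(4-\gamma)}$. For every $\epsilon>0$ there are $K$ and $C_\epsilon$ such that, for large $N$ and with probability at least $1-\epsilon$:*

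1. *each of $A_N$, $D_N$, $G_N$ and $|\mathcal C_K|$ lies between $n/C_\epsilon$ and $C_\epsilon n$;*
2. *the neurons of $\mathcal C_K$ are almost frozen up to a global flip, in the sense that*
$$\Omega\bigg(\Big(\frac1{|\mathcal C_K|}\sum_{i\in\mathcal C_K}\sigma_i\sigma_i'\Big)^2\bigg)=\frac1{|\mathcal C_K|^2}\sum_{i,j\in\mathcal C_K}\omega(\sigma_i\sigma_j)^2\ge1-\epsilon .$$

**Remark 2.** Normalized Student patterns illustrate both regimes. With $3$ degrees of freedom they have exactly the limits of Theorem 2. With $5/2$ degrees of freedom the root mean square overlaps have order $N^{-1/3}$, and the frozen core has order $N^{1/3}$ neurons, at every $0<\beta<\beta_c$.

## 6. Conclusion and outlook

For symmetric i.i.d. patterns of unit variance, in the ergodic region and without fields, the fluctuation formulas of [4] hold in probability exactly when the tail is $o(t^{-8/3})$. Power tails of index between $2$ and $8/3$ leave the free energy unchanged. They nevertheless produce a frozen core, whose size also gives the order of the spin glass susceptibility $A_N$.

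Several points remain open. We have determined the order of $A_N$ for $\gamma<8/3$, but not a limit for $A_N/n$. The heuristic of Sec. 1 suggests a Parisi formula for an SK model with Pareto spin lengths, with replica symmetry broken on the scale $N^{-(\gamma-2)/(4-\gamma)}$. At $\gamma=8/3$, Theorem 1 gives tightness, and we expect a random limit built from the Poisson process of the largest entries. Asymmetric laws and external fields are not covered, since our proofs use the sign symmetry throughout.
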